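\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf A Short Route to Efficient Inference for Incremental Effects of Time to Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean outcome when the hazard of starting treatment is multiplied by a given function of time and covariates. Zhao, Ying and Xu (2026) found its efficient influence function. We give a short proof of their theorem, under weaker assumptions, from the conditional mean of one weighted at-risk process. The same identity gives the exact bias of their cross-fitted estimator, and so replaces the Gateaux derivative analysis behind their process convergence theorem. We show by example that the latter theorem needs further conditions, and we prove a corrected version.
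\end{abstract}

\section{Introduction}

Many policies change how readily people are treated without deciding the treatment of any one person. Stochastic interventions describe such policies \citep{diaz2012}. Among them, the \emph{incremental} interventions of \citet{kennedy2019} multiply the odds of a binary treatment by a chosen factor, and their effects are identified without positivity. When treatment can begin at any moment, the counterpart is to multiply the hazard of initiation. \citet{ying2025} identified the resulting mean outcome and estimated it by inverse probability weighting. For a constant multiplier, \citet{rytgaard2025} obtained efficient influence curves and second-order remainders in a general event history model.

\citet{zhao2026} allow the multiplier to vary with time and covariates. Their main result, Theorem~1 of their paper, gives the efficient influence function (EIF). To derive it they contaminate the data distribution by a point mass, differentiate the conditional density, survival function and hazard in turn, and evaluate the resulting multiple integrals. Their Theorem~3 asserts that a cross-fitted estimator converges as a process indexed by the intervention. Its proof needs a second calculation, in which the Gateaux derivatives of each piece of the EIF are computed and bounded along a path of nuisance functions.

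In this paper we replace both calculations by one identity: if $\Lambda_0$ is the true cumulative hazard of the treatment time $T$ given covariates $L$, and $\Lambda$ is any other, then
\[
E\{1(T>t)e^{\Lambda(t|L)}\mid L\}=e^{\Lambda(t|L)-\Lambda_0(t|L)}.
\]
Varying the distribution in this identity gives the EIF. This proves their Theorem~1 in full, without its fourth moment and bounded variation conditions. Varying $\Lambda$ gives the bias of the estimator, which the product rule then shows to be of second order. Their Theorem~3 is false in the generality stated, as Proposition~\ref{prop:counter} shows. We prove it under two added conditions, neither of which can be dropped. We do not revisit their estimator without cross-fitting, their bootstrap or their numerical work.

\section{Incremental intervention and effect}

The data on one subject are $O=(Y,U,L)$, with law $P$. Here $L$ denotes baseline covariates, $Y$ is an outcome recorded at time $\tau$, and $U=T\wedge\tau$ for a treatment time $T$. Put $\Delta=1(U<\tau)$ and $\mu_0(u,l)=E(Y\mid U=u,L=l)$. Given $L=l$, the time $T$ is absolutely continuous, with cumulative hazard $\Lambda_0(t|l)$.

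For a known measurable function $\theta(t,l)>0$, the intervention draws a new time $T(\theta)$ whose hazard is $\theta$ times that of $T$. Writing $Y_t$ for the potential outcome under treatment at $t$, with $Y_t=Y_\tau$ for $t\ge\tau$, the estimand is $\psi(\theta)=E\{Y_{T(\theta)}\}$.

\begin{assump}[Consistency]\label{as:cons}
$Y=Y_{T\wedge\tau}$.
\end{assump}
\begin{assump}[No Unmeasured Confounding]\label{as:nuc}
For each $t\in[0,\tau]$, $Y_t$ and $T$ are independent given $L$.
\end{assump}

From now on we usually omit the argument $L$, and $\int_0^u$ is a Lebesgue--Stieltjes integral over $(0,u]$. For $f$ right-continuous and of bounded variation, define the linear map
\[
Jf(u)=\int_0^u\{\theta(v)-1\}\,df(v).
\]
Note that $J$ sends constants to zero. By a cumulative hazard we mean a nondecreasing right-continuous $\Lambda$ with $\Lambda(0)=0$. To each one we attach a weight and a survival function,
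\[
W=\theta(U)^\Delta e^{-J\Lambda(U)},\qquad S(t)=e^{-\int_0^t\theta\,d\Lambda},
\]
and the probability measure $Q$ on $(0,\tau]$ with $Q(t,\tau]=S(t)$ for $t<\tau$. A subscript on $\Lambda$ carries over to these objects. Thus $Q_0$ is the law of $T(\theta)\wedge\tau$ given $L$. The identification formula of \citet{ying2025} states that, under Assumptions~\ref{as:cons} and~\ref{as:nuc},
\begin{equation}\label{eq:id}
\psi(\theta)=E(YW_0).
\end{equation}
As in \citet{zhao2026}, this functional of $P$ is the starting point, and the two causal assumptions have no further role.

Let $F_0$ be the law of $U$ given $L$, including its mass $e^{-\Lambda_0(\tau)}$ at $\tau$, and let $\delta=1(u<\tau)$. Then
\begin{equation}\label{eq:rn}
dQ_0(u)=\theta(u)^\delta e^{-J\Lambda_0(u)}\,dF_0(u),
\end{equation}
since both sides equal $\theta S_0\,d\Lambda_0$ before $\tau$ and have mass $S_0(\tau)$ at $\tau$. Conditioning on $(U,L)$ therefore gives, for bounded $g$,
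\begin{equation}\label{eq:cm}
E\{YW_0\,g(U,L)\mid L\}=\int\mu_0\,g\,dQ_0 .
\end{equation}

\section{Efficient influence function}

\begin{assump}[Boundedness]\label{as:bound}
$E(Y^2)<\infty$, and there is a constant $C$ with $\theta(t,l)\le C$ and $\Lambda_0(\tau|l)\le C$ for all $t\in[0,\tau]$ and all $l$.
\end{assump}

This is weaker than Assumption~3 of \citet{zhao2026}. They also require $E(Y^4)<\infty$, a positive lower bound on $\theta$, a bound on $\mu_0$, and bounded variation of $\theta$ and $\mu_0$.

The model is nonparametric, and we use the standard definition of the EIF \citep[Section~25.3]{vdv1998}. For bounded $h(O)$ with mean zero and small $|\gamma|$, the laws $dP_\gamma=(1+\gamma h)\,dP$ form a submodel with score $h$. Such scores are dense among all square-integrable functions with mean zero. Let $\psi_\gamma(\theta)$ be the value of \eqref{eq:id} at $P_\gamma$. The EIF is the unique square-integrable $\varphi$ with mean zero such that $d\psi_\gamma(\theta)/d\gamma|_{\gamma=0}=E(h\varphi)$ for every such $h$.

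Our tool is the weighted at-risk process
\[
Z(t)=\{1-\Delta 1(U\le t)\}\,e^{\Lambda(t)},\qquad 0\le t\le\tau .
\]
The factor in braces equals $1(T>t)$ almost surely, so
\begin{equation}\label{eq:key}
E\{Z(t)\mid L\}=e^{\Lambda(t)-\Lambda_0(t)}.
\end{equation}
For a cumulative hazard $\Lambda$ and a regression function $\mu$, set
\begin{equation}\label{eq:phi}
\phi(\theta;\Lambda,\mu)=YW+\int\mu\,(JZ)\,dQ .
\end{equation}

\begin{thm}[Efficient Influence Function; \citealp{zhao2026}]\label{thm:eif}
If Assumptions~\ref{as:cons}--\ref{as:bound} hold, then $\psi(\theta)$ has efficient influence function $\phi(\theta;\Lambda_0,\mu_0)-\psi(\theta)$. Written out,
\begin{align}
\phi(\theta;\Lambda_0,\mu_0)={}&Y\theta(U)^\Delta e^{-\int_0^U(\theta-1)\,d\Lambda_0}\notag\\
&+\int_0^\tau\mu_0(u)\theta(u)^\delta e^{-\int_0^u(\theta-1)\,d\Lambda_0}
\left[\int_0^{U\wedge u}(\theta-1)\,de^{\Lambda_0}\right]dF_0(u)\notag\\
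&-\{\theta(U)-1\}e^{\Lambda_0(U)}\int_{(U,\tau]}\mu_0(u)\theta(u)^\delta e^{-\int_0^u(\theta-1)\,d\Lambda_0}\,dF_0(u).\label{eq:long}
\end{align}
\end{thm}

Section~\ref{sec:pf1} of the Supplementary Material contains the proof, and Section~\ref{sec:equiv} expands \eqref{eq:phi} into \eqref{eq:long}, which is their formula. The idea is that, by \eqref{eq:key}, $Z_0-1$ serves as a conditional influence function for $-\Lambda_0$. The weight depends on $\Lambda_0$ only through the linear map $J$, so the correction to $YW_0$ comes from applying $J$ to $Z_0$. No density or hazard rate has to be differentiated, and the last two terms of \eqref{eq:long} are never handled separately.

The process $Z_0$ itself is classical: it is a martingale attached to a single survival time \citep[see][]{abgk1993}. Our use of it is an integrated form of the relation between density scores and hazard scores in \citet{ritov1988} and \citet{efron1990}.

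For constant $\theta$ we have $JZ_0=(\theta-1)(Z_0-1)$, so Corollary~1 of \citet{zhao2026} can be read off from \eqref{eq:phi}.

\begin{cor}
If $\theta$ is constant, the efficient influence function is
\[
YW_0+(\theta-1)\left\{\int_0^U\mu_0e^{\Lambda_0}\,dQ_0-\int_0^\tau\mu_0\,dQ_0\right\}-\psi(\theta).
\]
\end{cor}

\section{Estimation and Inference}

Split $n$ independent copies of $O$ into a fixed number $K$ of folds $\cI_1,\dots,\cI_K$. Fit a cumulative hazard $\hat\Lambda_{-k}$ and a regression $\hat\mu_{-k}$ without fold $k$. For $i\in\cI_k$, let $\hat\phi_i(\theta)$ be $\phi(\theta;\hat\Lambda_{-k},\hat\mu_{-k})$ evaluated at $O_i$. By Section~\ref{sec:equiv}, the cross-fitted estimators of \citet{zhao2026} are almost surely
\[
\hat\psi_{\cf}(\theta)=\frac1n\sum_{i=1}^n\hat\phi_i(\theta),\qquad
\hat\sigma^2_{\cf}(\theta)=\frac1n\sum_{i=1}^n\{\hat\phi_i(\theta)-\hat\psi_{\cf}(\theta)\}^2 .
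\]
Let $\theta$ range over a class $\Theta$, and write
\[
\phi_\theta=\phi(\theta;\Lambda_0,\mu_0),\qquad \sigma^2(\theta)=\mathrm{var}(\phi_\theta),\qquad
g_{k,\theta}=\phi(\theta;\hat\Lambda_{-k},\hat\mu_{-k})-\phi_\theta .
\]
We write $Pf$ for the mean of $f$ over a new observation, with the fitted functions held fixed. For a function of $(t,L)$, let $\|f\|=\sup_{t\le\tau}|f(t)|$, let $\TV(f)$ be its total variation in $t$ on $[0,\tau]$, and let $\|f\|_\dagger=(P\|f\|^2)^{1/2}$.

\begin{assump}\label{as:old}
With one constant $C$, for all $\theta\in\Theta$ and all $k$:
\begin{enumerate}[label=\theassump\alph*.,ref=\theassump\alph*]
\item\label{as:bv} $\|\theta\|$, $\TV(\theta)$, $\|\mu_0\|$ and $\TV(\mu_0)$ are at most $C$.
\item\label{as:fit} $\hat\Lambda_{-k}(\tau|L)\le C$ almost surely, and $\|\hat\mu_{-k}-\mu_0\|_\dagger=o_p(1)$.
\item\label{as:donsker} $\inf_{\Theta}\sigma(\theta)>0$, and $\{\phi_\theta:\theta\in\Theta\}$ is a Donsker class.
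\item\label{as:rate} $\|\hat\mu_{-k}-\mu_0\|_\dagger\|\hat\Lambda_{-k}-\Lambda_0\|_\dagger+\|\hat\Lambda_{-k}-\Lambda_0\|_\dagger^2=o_p(n^{-1/2})$.
\end{enumerate}
\end{assump}

These conditions come from Assumptions~3--5 of \citet{zhao2026}. Their additional $L_4$ rate for $\hat\Lambda$ is not needed, even for unbounded $Y$. The next two conditions are not in their paper. Below, $N_{[\,]}$ denotes the bracketing number.

\begin{assump}\label{as:new}
For each $k$:
\begin{enumerate}[label=\theassump\alph*.,ref=\theassump\alph*]
\item\label{as:ent} With probability tending to one, $N_{[\,]}(\epsilon,\{g_{k,\theta}:\theta\in\Theta\},L_2(P))\le N(\epsilon)$ for all $\epsilon\in(0,1]$, where $N$ is a fixed function with $\int_0^1\sqrt{1+\log N(\epsilon)}\,d\epsilon<\infty$.
\item\label{as:jump} $PV(\hat\Lambda_{-k})=o_p(n^{-1/2})$, where $V(\Lambda)=\sum_{0<t\le\tau}\{\Lambda(t)-\Lambda(t-)\}^2$.
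\end{enumerate}
\end{assump}

Assumption~\ref{as:ent} costs nothing for the classes they work with, namely constants in a compact interval and families that are Lipschitz in a bounded Euclidean parameter. It also holds for every finite $\Theta$. Both claims are checked in Section~\ref{sec:verify}. Assumption~\ref{as:jump} holds if $\hat\Lambda_{-k}$ is continuous in $t$. By Assumption~\ref{as:fit}, it also holds if the largest jump over all $t$ and $l$ is $o_p(n^{-1/2})$.

\begin{thm}[Process Convergence with Cross-Fitting]\label{thm:cf}
If Assumptions~\ref{as:cons}--\ref{as:new} hold, then
\[
\sqrt n\,\{\hat\psi_{\cf}(\theta)-\psi(\theta)\}/\hat\sigma_{\cf}(\theta)\rightsquigarrow G(\theta)
\quad\text{in }\ell^\infty(\Theta),
\]
where $G$ is a centered Gaussian process with $E\{G(\theta_1)G(\theta_2)\}=\mathrm{corr}(\phi_{\theta_1},\phi_{\theta_2})$.
\end{thm}

The proof is in Section~\ref{sec:pf2}. Its empirical process part follows \citet{kennedy2019}, and the simplification lies in the bias. Remainders in continuous time typically integrate one estimation error against another, and supremum norms need not control them \citep{ying2023}. Here the product rule turns the troublesome terms into the differential of a single function of second order. This device is in the spirit of the Duhamel equation \citep{gill1990}.

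\begin{prop}\label{prop:counter}
Theorem~\ref{thm:cf} fails if either part of Assumption~\ref{as:new} is removed, even when Assumptions~1--5 of \citet{zhao2026} all hold.
\end{prop}

Section~\ref{sec:counter} gives the two examples. The first uses the true cumulative hazard and contradicts their Theorem~3. The gap in their proof is at the term $B_{n,1}$, where Chebyshev's inequality controls each fixed $\theta$ but not the supremum. The second example concerns step functions $\hat\Lambda$, for which we read their integrals in the Lebesgue--Stieltjes sense fixed above.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

\section{Proofs of Theorems}

\subsection{Notation}

We write $x\lesssim y$ if $x$ is at most $y$ times a constant that depends only on $C$. The empirical mean is $P_n$, and $G_n=\sqrt n(P_n-P)$. Suprema that may not be measurable are treated in outer probability.

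If $\Lambda(\tau)\le C$, a path of $Z$ rises from $1$ to at most $e^C$ and may then drop to $0$. Hence $\TV(Z)$, $\|JZ\|$, $\TV(JZ)$ and $W$ are all $\lesssim1$.

\subsection{Proof of Theorem~\ref{thm:eif}}\label{sec:pf1}

\begin{proof}
Write $\phi_\theta=YW_0+A$ with $A=\int\mu_0(JZ_0)\,dQ_0$. By \eqref{eq:rn}, $|A|\lesssim\int|\mu_0|\,dF_0\le E(|Y|\mid L)$, so $\phi_\theta$ is square integrable.

For bounded $h(O)$, put $z(t)=E\{hZ_0(t)\mid L\}$. Both $\|z\|$ and $\TV(z)$ are bounded uniformly in $L$. Fubini's theorem gives $E(h\,JZ_0\mid L)=Jz$, and then \eqref{eq:cm} gives
\begin{equation}\label{eq:dual}
E(hA)=E\int\mu_0\,(Jz)\,dQ_0=E\{YW_0\,Jz(U)\}.
\end{equation}
If $h=1$, then $z=1$ by \eqref{eq:key}. Thus $E(A)=0$ and $E(\phi_\theta)=\psi(\theta)$.

Now let $h$ have mean zero. Let $\Lambda_\gamma$ be the cumulative hazard under $P_\gamma$, which is continuous because $P_\gamma\ll P$. Identity \eqref{eq:key} under $P_\gamma$, followed by Bayes' rule, gives
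\[
e^{\Lambda_0(t)-\Lambda_\gamma(t)}=E_\gamma\{Z_0(t)\mid L\}=\frac{1+\gamma z(t)}{1+\gamma E(h\mid L)} .
\]
The denominator is free of $t$. So $z$ is continuous and $d(\Lambda_0-\Lambda_\gamma)=\gamma\,dz/(1+\gamma z)$. It follows that, uniformly over the sample space,
\[
W_\gamma=W_0\,e^{J(\Lambda_0-\Lambda_\gamma)(U)}=W_0\{1+\gamma Jz(U)+O(\gamma^2)\}.
\]
Therefore
\[
\psi_\gamma(\theta)=E\{(1+\gamma h)YW_\gamma\}
=\psi(\theta)+\gamma\big[E(hYW_0)+E\{YW_0\,Jz(U)\}\big]+O(\gamma^2).
\]
By \eqref{eq:dual}, the bracket equals $E(h\phi_\theta)=E[h\{\phi_\theta-\psi(\theta)\}]$, as required.
\end{proof}

\subsection{Equivalence of the Representations}\label{sec:equiv}

Since $Z(t)=e^{\Lambda(t\wedge U)}-\Delta1(U\le t)e^{\Lambda(U)}$, we have
\[
JZ(u)=\int_0^{U\wedge u}(\theta-1)\,de^{\Lambda}-\Delta1(U\le u)\{\theta(U)-1\}e^{\Lambda(U)}.
\]
The factor $\Delta1(U\le u)$ differs from $1(U<u)$ only when $u=U<\tau$, and this point has no $Q_0$-mass. Taking $\Lambda=\Lambda_0$, integrating against $\mu_0\,dQ_0$ and using \eqref{eq:rn} gives \eqref{eq:long}.

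If $\Lambda$ is fitted on other observations, the same point almost surely has no $Q$-mass, because $U$ has no conditional atoms below $\tau$. Integrating against $\mu\,dQ$ then gives the summand in equations (5) and (6) of \citet{zhao2026}. They write $-de^{-\int_0^u\theta\,d\Lambda}$ for $dQ(u)$, with the mass at $\tau$ included.

\subsection{Proof of Theorem~\ref{thm:cf}}\label{sec:pf2}

The following two lemmas are proved in Section~\ref{sec:lemmas}. In both, Assumptions~\ref{as:bound} and~\ref{as:bv} hold, $\Lambda$ is a cumulative hazard with $\Lambda(\tau)\le C$, $\mu$ is measurable with $\|\mu\|<\infty$, and $D=\Lambda-\Lambda_0$.

\begin{lem}\label{lem:lip}
$|\phi(\theta;\Lambda,\mu)-\phi_\theta|\lesssim(1+|Y|)\|D\|+\|\mu-\mu_0\|$.
\end{lem}

\begin{lem}\label{lem:bias}
$|E\{\phi(\theta;\Lambda,\mu)-\phi_\theta\mid L\}|\lesssim\|\mu-\mu_0\|\,\|D\|+\|D\|^2+V(\Lambda)$.
\end{lem}

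We also use two general facts about a class $\cG$ of measurable functions with a square-integrable envelope $H$ \citep[Theorem~2.14.2 and Lemma~2.10.14]{vw1996}. First, with a universal constant,
\begin{equation}\label{eq:max}
E\sup_{g\in\cG}|G_ng|\lesssim\int_0^{(PH^2)^{1/2}}\sqrt{1+\log N_{[\,]}(\epsilon,\cG,L_2(P))}\,d\epsilon .
\end{equation}
Second, if $\cG$ is Donsker, then $\sup_{g\in\cG}|(P_n-P)g^2|=o_p(1)$.

\begin{proof}
Let $n_k$ be the size of fold $k$ and $G_n^k$ its empirical process. Then
\begin{equation}\label{eq:split}
\sqrt n\{\hat\psi_{\cf}(\theta)-\psi(\theta)\}
=G_n\phi_\theta+\sum_k\sqrt{\frac{n_k}{n}}\,G_n^kg_{k,\theta}+\sum_k\frac{n_k}{\sqrt n}\,Pg_{k,\theta}.
\end{equation}
The last sum is $o_p(1)$ uniformly in $\theta$, by Lemma~\ref{lem:bias}, the Cauchy--Schwarz inequality and Assumptions~\ref{as:rate} and~\ref{as:jump}.

Lemma~\ref{lem:lip} supplies an envelope $H_k$ for $\{g_{k,\theta}:\theta\in\Theta\}$. Since $\|\hat\Lambda_{-k}-\Lambda_0\|\le C$, for every $M\ge1$,
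\[
PH_k^2\lesssim M^2\|\hat\Lambda_{-k}-\Lambda_0\|_\dagger^2+E\{Y^21(|Y|>M)\}+\|\hat\mu_{-k}-\mu_0\|_\dagger^2 .
\]
Letting $n$ and then $M$ grow shows that $PH_k^2=o_p(1)$. Apply \eqref{eq:max} conditionally on the data outside fold $k$. By Assumption~\ref{as:ent} and Markov's inequality, the first sum in \eqref{eq:split} is also $o_p(1)$ uniformly in $\theta$.

Finally, let $\sigma_n^2(\theta)=P_n\phi_\theta^2-(P_n\phi_\theta)^2$. The class $\{\phi_\theta\}$ is Donsker and $|\phi_\theta|\lesssim1+|Y|$, so $\sup_\Theta|\sigma_n-\sigma|=o_p(1)$. The empirical standard deviation is a seminorm, so
\[
\sup_\Theta|\hat\sigma_{\cf}-\sigma_n|^2\le\frac1n\sum_k\sum_{i\in\cI_k}H_k(O_i)^2=o_p(1),
\]
again by the conditional Markov inequality. Assumption~\ref{as:donsker} gives $G_n\phi_\theta/\sigma(\theta)\rightsquigarrow G(\theta)$, and Slutsky's lemma finishes the proof.
\end{proof}

\subsection{Verification of Assumption~\ref{as:ent} for Special Cases}\label{sec:verify}

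Let $N_\Theta(\epsilon)$ be the covering number of $\Theta$ for the supremum norm over $(t,l)$. Under Assumptions~\ref{as:bound}, \ref{as:bv} and~\ref{as:fit}, Assumption~\ref{as:ent} holds whenever $\int_0^1\sqrt{\log N_\Theta(\epsilon)}\,d\epsilon<\infty$. This covers finite classes. It also covers families that are Lipschitz, for that norm, in a parameter from a bounded subset of $\mathbb R^d$, since then $N_\Theta(\epsilon)=O(\epsilon^{-d})$.

\begin{proof}
Let $|\theta-\theta'|\le\epsilon$ everywhere, let $\Lambda(\tau)\le C$, and mark with a prime the objects built from $\theta'$. Then $|W-W'|\lesssim\epsilon$ and $\|JZ-J'Z\|\le\epsilon\,\TV(Z)\lesssim\epsilon$. Also $S'-S=S(e^x-1)$, where $x(t)=\int_0^t(\theta-\theta')\,d\Lambda$ has $\|x\|\le\TV(x)\le C\epsilon$. So $Q'-Q$ has total variation $\lesssim\epsilon$, and \eqref{eq:phi} gives
\[
|\phi(\theta;\Lambda,\mu)-\phi(\theta';\Lambda,\mu)|\lesssim(|Y|+\|\mu\|)\,\epsilon .
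\]
Hence $|g_{k,\theta}-g_{k,\theta'}|\le\epsilon M_k$, where $M_k$ is a constant multiple of $1+|Y|+\|\hat\mu_{-k}-\mu_0\|$. For some constant $c$, $PM_k^2<c^2$ with probability tending to one. The brackets $g_{k,\theta'}\pm\epsilon M_k$, with $\theta'$ in an $\epsilon$-net, cover the class. So we may take $N(\epsilon)=N_\Theta\{\epsilon/(2c)\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{sec:counter}

\begin{proof}
Let $\tau=1$, let $L$ be uniform on $(0,1)$, let $T$ be standard exponential and independent of $L$, and let $Y_t=Y=L$. Then $\Lambda_0(t)=t$ and $\mu_0=L$. We use multipliers that depend only on $l$ and take values in $\{1,2\}$. For these,
\[
\int (JZ_0)\,dQ_0=1-W_0 .
\]
Indeed, both sides vanish when $\theta=1$. When $\theta=2$, the left side is $2(1-e^{-U})+(1-\Delta)e^{-1}-1=1-2^\Delta e^{-U}$. Thus $\phi_\theta=L$ for every $\theta$. The class $\{\phi_\theta\}$ has one element and is Donsker, with $\psi=1/2$ and $\sigma^2=1/12$.

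Put $m=\lceil n^{1/3}\rceil$. In each example below, one nuisance estimator is exact and the other is nonrandom with uniform error at most $1/m$. As $m^{-2}=o(n^{-1/2})$, our Assumptions~\ref{as:cons}--\ref{as:old} and all the assumptions of \citet{zhao2026} hold.

\emph{Without Assumption~\ref{as:ent}.} Let $\Theta$ consist of the functions $1+1(l\in B)$, where $B$ is a finite union of intervals with rational endpoints. Take $\hat\Lambda=\Lambda_0$ and $\hat\mu=\mu_0+1/m$, so that Assumption~\ref{as:jump} holds. Then $\phi(\theta;\hat\Lambda,\hat\mu)=L+(1-W_0)/m$, and in particular $\hat\sigma_{\cf}\le2$. The $L_i$ are almost surely distinct, so some $B$ contains exactly those $L_i$ with $\Delta_i=0$. For the corresponding $\theta$,
\[
\sqrt n\{\hat\psi_{\cf}(\theta)-\psi(\theta)\}=G_nL+\frac{\sqrt n}{m}(1-e^{-1})P_n(1-\Delta),
\]
which tends to infinity in probability. So does the supremum of the studentized process, which therefore has no weak limit in $\ell^\infty(\Theta)$.

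\emph{Without Assumption~\ref{as:jump}.} Let $\Theta=\{2\}$, so that Assumption~\ref{as:ent} holds. Take $\hat\mu=\mu_0$ and $\hat\Lambda(t)=\lfloor mt\rfloor/m$. Then $D\le0$, and $D$ vanishes on the grid $\{j/m\}$, which carries $Q$. By \eqref{eq:exact} below,
\[
Pg_{k,\theta}=E(L)\int(e^{-D}-1)\,dQ_0\ge\frac12\int_0^1|D(t)|\,2e^{-2t}\,dt\ge\frac{e^{-2}}{2m}.
\]
So the last sum in \eqref{eq:split} tends to infinity. Our treatment of the other terms and of $\hat\sigma_{\cf}$ did not use Assumption~\ref{as:jump}, so the studentized estimator diverges.
\end{proof}

\section{Proofs of Lemmas}\label{sec:lemmas}

Let $f$ and $g$ have bounded variation, with $f$ right-continuous. Then
\begin{equation}\label{eq:bv}
\left|\int_0^ug\,df\right|\le2\{|g(0)|+\TV(g)\}\,\|f\| .
\end{equation}
To see this, write $g-g(0)$ as the difference of its positive and negative variations. Each is the integral of the indicators of its upper level sets. These sets are intervals, and $df$ gives any interval a mass of absolute value at most $2\|f\|$.

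By \eqref{eq:bv} and Assumption~\ref{as:bv}, $\|Jf\|\lesssim\|f\|$. The definitions give
\begin{equation}\label{eq:ratio}
W=W_0e^{-JD(U)},\qquad Z=Z_0e^D,\qquad Se^D=S_0e^{-JD}.
\end{equation}
As $\|D\|\le C$, it follows that $|W-W_0|$, $\|Z-Z_0\|$ and $\|S-S_0\|$ are all $\lesssim\|D\|$. We also note that
\begin{equation}\label{eq:Q}
\int g\,dQ=g(\tau)S(\tau)-\int_0^\tau g\,dS .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lip}}

\begin{proof}
The difference $\phi(\theta;\Lambda,\mu)-\phi_\theta$ equals
\[
Y(W-W_0)+\int(\mu-\mu_0)(JZ)\,dQ+\int\mu_0\,J(Z-Z_0)\,dQ+\int\mu_0(JZ_0)\,d(Q-Q_0).
\]
Since $Q$ is a probability measure, the first three terms are in absolute value $\lesssim|Y|\,\|D\|$, $\|\mu-\mu_0\|$ and $\|D\|$, respectively. The function $\mu_0(JZ_0)$ has supremum norm and total variation $\lesssim1$. So \eqref{eq:Q} and \eqref{eq:bv} bound the last term by a multiple of $\|S-S_0\|\lesssim\|D\|$.
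\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Put $a=J(e^D)$, $b=e^{-JD}-1$ and $R=aS+bS_0$. By \eqref{eq:key}, $E(JZ\mid L)=a$ and $E(JZ_0\mid L)=0$. Also $W-W_0=W_0\,b(U)$. Hence \eqref{eq:cm} and \eqref{eq:Q} give the exact bias
\begin{align}
E\{\phi(\theta;\Lambda,\mu)-\phi_\theta\mid L\}&=\int\mu\,a\,dQ+\int\mu_0\,b\,dQ_0\label{eq:exact}\\
&=\int(\mu-\mu_0)\,a\,dQ+\mu_0(\tau)R(\tau)-\int_0^\tau\mu_0\,(a\,dS+b\,dS_0).\notag
\end{align}
As $\|a\|=\|J(e^D-1)\|\lesssim\|D\|$, the first term on the second line is $\lesssim\|\mu-\mu_0\|\,\|D\|$ in absolute value.

By the product rule, $a\,dS+b\,dS_0=dR-d\kappa$, where $d\kappa(t)=S(t-)\,da(t)+S_0(t)\,db(t)$. Let $D^c$ be the continuous part of $D$. The continuous part of $d\kappa$ is
\[
(\theta-1)(Se^D-S_0e^{-JD})\,dD^c,
\]
which is zero by \eqref{eq:ratio}. If $\Lambda$ jumps by $s$ at $t$, the same identity shows that $\kappa$ jumps by
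\[
S(t-)e^{D(t-)}\left[\{\theta(t)-1\}(e^s-1)+e^{-\{\theta(t)-1\}s}-1\right]=O(s^2).
\]
Thus $\TV(\kappa)\lesssim V(\Lambda)$. By \eqref{eq:bv}, the remaining two terms of the bias are $\lesssim\|R\|+V(\Lambda)$ in absolute value.

Finally, with $\rho(x)=e^x-1-x$,
\[
R=(a+b)S_0+a(S-S_0),\qquad a+b=J\{\rho(D)\}+\rho(-JD).
\]
Since $\rho(x)=O(x^2)$ on bounded sets, $\|R\|\lesssim\|D\|^2$.
\end{proof}

\end{document}
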